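# Cluster size and nonparametric estimation of contagion and infectiousness effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Kenah and Crawford showed that the contagion and infectiousness effects of a vaccine are nonparametrically identified from infection times in clusters of any size. To estimate these effects, they turned to a Cox-type transmission model. We ask how much of that model is needed. Suppose that $N$ clusters of size $n$ are observed under each of two allocations, and that infection hazards are bounded above and below but need not be smooth. Under the identification assumptions alone, no estimator is uniformly consistent, even for pairs. If earlier infection of others never lowers a person's risk, the minimax error is of order $N^{-1/2}$ for $n\le 3$ and is $N^{-1/(n-1)+o(1)}$ for $n\ge4$. If infection occurs at the first of several pairwise transmission times, the rate $N^{-1/2}$ is restored for every $n$. This holds even when the transmission times to each recipient are arbitrarily dependent. Thus the parametric rate requires neither independent competing transmissions nor additive, proportional or smooth hazards.

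## 1 Introduction

Vaccinating one member of a household can protect the others in two ways. It may delay or prevent the recipient's infection, and it may make the recipient less infectious once infected. Separating these contagion and infectiousness effects is a mediation problem in which the mediator is the infection history of the rest of the household.

The identification problem is well studied. The two effects were defined for asymmetric partnerships in [2], and extended to networks in [3] and to symmetric partnerships in [4]. Cai, Kenah and Crawford [1] treated clusters of any size by averaging an individual's response over the history that would arise if that individual could not transmit. However, their formula conditions on up to $n-1$ continuous infection times. They note that it is hard to use in finite samples, and instead fit a hazard model with independent competing transmission times.

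Available estimators rely on this kind of structure or on accurate estimates of the hazards. Kenah's nonparametric and semiparametric methods [5, 6] use hazards that add over infectious sources. Continuous-time targeted learning [7] gives efficient estimates of intervention means when the nuisance functions are càdlàg with bounded sectional variation. Recent methods for pathway effects in multi-state data [8] impose convergence conditions on fitted transition hazards. These results do not say which restrictions on transmission are needed, or how the answer depends on cluster size.

In this paper, we determine the minimax exponent at three nested levels of knowledge about transmission.

| Knowledge beyond bounded hazards | $n=2,3$ | $n\ge4$ |
|---|---|---|
| None | constant error | constant error |
| Positive contagion | $N^{-1/2}$ | $N^{-1/(n-1)+o(1)}$ |
| Pairwise transmission, arbitrary dependence within each recipient | $N^{-1/2}$ | $N^{-1/2}$ |

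The main obstacle is that the outcome censors its own mediator: once the focal individual is infected, the history they would have faced is no longer seen. We overcome it in two ways. Under positive contagion, we join segments of follow-up from matched clusters. Under pairwise transmission, we use the fact that potential infection times are piecewise affine in the infection times of others. This controls the complexity of the identifying formula even though it does not make the hazards regular.

## 2 Setting and notation

We follow [1] and work within one stratum of the measured covariates. A cluster has $n\ge2$ members, who are uninfected at time $0$ and followed until time $1$. Let $T_j$ be the infection time of $j$, with $T_j=\infty$ if $j$ escapes infection. Put $d=n-1$.

Fix a focal individual $i$ and two distinct allocations $x^0=(x_i,x_{(i)})$ and $x^1=(x_i,x'_{(i)})$, called *arms*. We observe the infection times in $N$ clusters from each arm, and all clusters are independent. We do not observe who infected whom.

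Let $T_j(x,h)$ be the potential infection time of $j$ under allocation $x$ and a deterministic history $h=(t_k)_{k\ne j}\in[0,\infty]^d$. For $s\le1$ and $a\in\{0,1\}$, write

$$
S_j^a(s\mid h)=\Pr\{T_j(x^a,h)>s\}=e^{-\Lambda_j^a(s\mid h)},\qquad \Lambda_j^a(s\mid h)=\int_0^s\lambda_j^a(r\mid h)\,dr .
$$

The hazard $\lambda_j^a(r\mid h)$ is measurable and depends only on infections before $r$. Under the identification assumptions of [1], these are also the hazards of the observed process. The infection times in arm $a$ therefore have density

$$
p^a(t)=\prod_{j=1}^n f_j^a(t_j\mid t_{(j)}) \tag{1}
$$

with respect to $(\mathrm{Leb}_{[0,1]}+\delta_\infty)^{\otimes n}$. Here $f_j^a=\lambda_j^aS_j^a$ on $[0,1]$ and $f_j^a(\infty\mid h)=S_j^a(1\mid h)$. We take (1) as the statistical model.

Let $G^a$ be the potential exposure distribution of [1, Theorem 2]. Its density is $\prod_{j\ne i}f_j^a$, evaluated with $t_i=\infty$. Our target is the cross-world escape probability

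$$
\psi=\int S_i^0(1\mid h)\,dG^1(h)=1-\mathbb E\big[Y_i\big(1;x_i,x_{(i)},\mathcal H^*_{(i)}(x'_{(i)})\big)\big].
$$

With $\psi_a=\Pr^a(T_i=\infty)$, the exposure-marginalized contagion and infectiousness effects of [1] are

$$
CE_i(1,x_i,x_{(i)},x'_{(i)})=\psi-\psi_0,\qquad IE_i(1,x_i,x'_{(i)},x_{(i)})=\psi-\psi_1 .
$$

For a model $\mathcal P$, define the minimax risk

$$
\mathcal R_N(\mathcal P)=\inf_{\hat\psi}\sup_{\mathcal P}\mathbb E|\hat\psi-\psi| .
$$

Each $\psi_a$ is estimated by a sample proportion, so the minimax risks for the two effects are within $1/(2\sqrt N)$ of $\mathcal R_N$.

Equation (1) gives two further expressions for $\psi$. First, $\psi$ is the probability that $i$ escapes under the hazards $\lambda^*$ defined by $\lambda_i^*=\lambda_i^0$ and $\lambda_j^*=\lambda_j^1$ for $j\ne i$. Second,

$$
\psi=\mathbb E^1\!\left[\mathbf 1\{T_i=\infty\}\,\frac{S_i^0(1\mid T_{(i)})}{S_i^1(1\mid T_{(i)})}\right]. \tag{2}
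$$

We describe a cluster one infection at a time. It *reaches the state* $y=(A,z)$ at stage $k=|A|$ if its first $k$ infections are those of the members of $A$, at times $z\in[0,1]^A$. Put $\bar z=\max z$, with $\bar z=0$ when $A$ is empty. We also write $z$ for the history in which nobody outside $A$ is infected. Let $(R,J)$ be the time and identity of the next infection, with $(R,J)=(\infty,0)$ if there is none. Given $y$, this pair has cause-specific hazards $\lambda_j^a(s\mid z)$ for $s>\bar z$ and $j\notin A$.

## 3 Estimation without a transmission model

### 3.1 Assumptions

**Assumption 1** (Bounded hazards). *For a known $B\ge2n$, we have $B^{-1}\le\lambda_j^a\le B$ for all $j$ and $a$.*

Assumption 1 is a quantitative form of positivity. It implies that the density of reaching $(A,z)$ satisfies

$$
B^{-n}e^{-nB}\le\prod_{j\in A}f_j^a(z_j\mid z)\prod_{j\notin A}S_j^a(\bar z\mid z)\le B^n. \tag{3}
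$$

The same bounds hold under $\lambda^*$. Throughout, $c$ and $C$ denote positive constants that depend only on $n$ and $B$.

**Assumption 2** (Positive contagion). *Each $S_j^a(s\mid h)$ is nondecreasing in every coordinate of $h$.*

Assumption 2 says that delaying another person's infection cannot raise one's cumulative risk. It is a weak form of the positive contagion discussed in [1], imposed in both arms.

Let $\mathcal M$ be the model defined by Assumption 1, and let $\mathcal M_+$ be the submodel in which Assumption 2 also holds.

### 3.2 Minimax risk and cluster size

**Theorem 1** (Identification without uniform consistency). *For every $n\ge2$ and every $N$, we have $\mathcal R_N(\mathcal M)\ge c$.*

Some restriction on transmission is therefore unavoidable. Positive contagion gives consistency, at a rate that depends on cluster size.

**Theorem 2** (Minimax risk under positive contagion). *For every $n\ge2$ and $N\ge2$,*

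$$
\max\Big\{cN^{-1/2},\ N^{-1/(n-1)}e^{-C\sqrt{\log N}}\Big\}\le\mathcal R_N(\mathcal M_+)\le C\big(N^{-1/2}+N^{-1/(n-1)}\big).
$$

*In particular, the rate $N^{-1/2}$ is attainable if and only if $n\le3$.*

For clusters of eight, the largest size simulated in [1], the exponent is $1/7$. The exposure-marginalized susceptibility effect has no such difficulty, because it is a difference of observable proportions [1, Corollary 2].

The lower bounds hold even if the law of arm 1 is known. They also hold if a person's hazard may depend only on their own treatment and the treatments of those already infected, in addition to the infection history.

### 3.3 A relay estimator

The upper bound is attained by estimating the ratio in (2) through matching. Set aside $\lceil N/2\rceil$ *index clusters* from arm 1. From the remaining clusters, form a separate *donor pool* for each arm $a$ and stage $k=0,\dots,d$. The pool sizes are independent Poisson variables with mean $N/(4n)$. If there are too few clusters to fill the pools, return $0$.

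Suppose an index cluster with $T_i=\infty$ reaches $(A,z)$ at stage $k$ and stays there until time $b$, with $b=1$ for its final state. For each arm $a$, proceed as follows.

1. List the donors in pool $(a,k)$ that reach a state $(A,z')$, in increasing order of $\|z'-z\|_\infty$. When $k=0$, give every cluster an independent uniform label on $[0,1]$ and order by distance between labels.
2. Start from $s_0=\bar z$ and $M_0=0$. If the next infection of donor $l$ is $(R_l,J_l)$, set
$$
s_l=\min\{b,\max(s_{l-1},R_l)\},\qquad M_l=M_{l-1}+\mathbf 1\{s_{l-1}<R_l<b,\ J_l=i\}.
$$
3. Let $M$ be the final count. In arm 0, put $W_{0k}=\mathbf 1\{M=0\}$. In arm 1, put $W_{1k}=2^M$.

Put $W_{ak}=1$ for stages that the index cluster does not reach. The estimator is the average of

$$
\mathbf 1\{T_i=\infty\}\prod_{k=0}^dW_{0k}W_{1k}
$$

over index clusters, truncated to $[0,1]$. Averaging over the auxiliary randomness gives a nonrandomized estimator with no larger risk.

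Informally, each donor is followed until its next infection, and then the nearest donor still at risk takes over. The count $M$ is approximately Poisson, with mean equal to the cumulative hazard $L$ of $i$ on $(\bar z,b]$. Thus $\mathbf 1\{M=0\}$ and $2^M$ are nearly unbiased for $e^{-L}$ and $e^L$. Only a bounded number of donors is needed on average, which avoids a logarithmic loss at the critical size $n=3$.

## 4 Estimation under pairwise transmission

### 4.1 Dependent times to transmission

**Assumption 3** (Pairwise transmission). *For each recipient $j$ and arm $a$, there is a random vector $\big(\tau_{0j}^a,(\tau_{kj}^a)_{k\ne j}\big)\in(0,\infty]^n$ such that, for all $h$ and $s\le1$,*

$$
S_j^a(s\mid h)=\Pr\Big[\min\Big\{\tau_{0j}^a,\ \min_{k\ne j}(t_k+\tau_{kj}^a)\Big\}>s\Big].
$$

Here $\tau_{0j}^a$ is the time to infection from outside the cluster, and $\tau_{kj}^a$ is the time that $k$ takes to infect $j$. Assumption 9 of [1] makes these times independent, so that hazards add. Assumption 3 allows any dependence within the vector for a given recipient. For example, unmeasured immunity or behavior of $j$ may change the size and shape of every hazard to which $j$ is exposed.

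Let $\mathcal M_{\rm pw}$ be the model defined by Assumptions 1 and 3. Then $\mathcal M_{\rm pw}\subset\mathcal M_+$. The model still has an unknown function of $n$ variables for each individual and arm.

**Theorem 3** (Parametric rate for every cluster size). *For every $n\ge2$ and every $N$,*

$$
cN^{-1/2}\le\mathcal R_N(\mathcal M_{\rm pw})\le CN^{-1/2}.
$$

The proof covers more estimands and mechanisms. Call a map *$P$-affine* if there are $P$ affine functions such that the map is affine on each set where their signs are constant.

**Corollary 1** (Other estimands and mechanisms). *The upper bound in Theorem 3 remains valid with either or both of the following changes.*

*(a) Each individual $j$ takes the hazard of an arbitrary allocation $x^{a(j)}$, and $\psi$ is the resulting escape probability of $i$. We observe $N$ clusters under each allocation used.*

*(b) Assumption 3 is replaced by the following condition. For every $j$, $a$ and $A\not\ni j$, there is a jointly measurable random $P$-affine function $\sigma$ such that $S_j^a(s\mid z)=\Pr\{\sigma(z)>s\}$ for $z\in[0,1]^A$ and $s\le1$. The constant then also depends on $P$.*

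Part (a) includes the regime in which each person responds as if they alone were unvaccinated. This applies the vaccine's effect on infectiousness at every link of a transmission chain, whereas $IE_i$ changes only the last link. Part (b) includes mechanisms in which infection within the cluster requires transmissions from several sources.

### 4.2 A sequential estimator

Let $a(i)=0$ and $a(j)=1$ for $j\ne i$, so that $\lambda_j^*=\lambda_j^{a(j)}$. Let $\nu_k$ be the subprobability law of the stage-$k$ state under $\lambda^*$. We write $\nu_k\phi$ for $\int\phi\,d\nu_k$. With $\iota(A,z)=\mathbf 1\{i\in A,\ z_i=\bar z\}$, we have

$$
\psi=1-\sum_{k=1}^n\nu_k\iota .
$$

For a function $\phi$ of the stage-$(k+1)$ state, let $\phi_j(y,s)$ be its value after adding the infection of $j$ at time $s$ to $y$. For hazards $\mu=(\mu_j)$, define

$$
\bar S_\mu(s\mid y)=\exp\Big\{-\sum_{j\notin A}\int_{\bar z}^s\mu_j(r\mid z)\,dr\Big\},
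$$

$$
U_{\mu,\phi}(y,s)=\sum_{j\notin A}\int_s^1\phi_j(y,r)\frac{\bar S_\mu(r\mid y)}{\bar S_\mu(s\mid y)}\mu_j(r\mid z)\,dr .
$$

The transition operator is $K_\mu\phi(y)=U_{\mu,\phi}(y,\bar z)$, so $\nu_{k+1}=\nu_kK_{\lambda^*}$. For a test function $g$, define the residual

$$
e_j[g,\mu_j](y,R,J)=g(y,R)\mathbf 1\{J=j\}-\int_{\bar z}^{R\wedge1}g(y,s)\mu_j(s\mid z)\,ds .
$$

Residuals and test functions indexed by $j$ are set to zero when $j\in A$.

Choose a countable set $\mathcal D\subset\mathcal M_{\rm pw}$ whose triples $(p^0,p^1,\psi)$ are dense among those of $\mathcal M_{\rm pw}$. This is possible because $L^1\times L^1\times\mathbb R$ is separable. Let $\mathcal L_j$ contain the hazards of $j$ that occur in either arm of a member of $\mathcal D$, and put $\mathcal L=\prod_j\mathcal L_j$. Starting from $\Phi_n=\{\iota\}$, define countable classes backward in $k$:

$$
\begin{aligned}
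\mathcal G_k&=\big\{(\phi_j-U_{\mu,\phi})\,\bar S_\lambda/\bar S_{\lambda'}:\ \phi\in\Phi_{k+1},\ \lambda,\lambda',\mu\in\mathcal L,\ j\le n\big\},\\
\mathcal E_k&=\big\{e_j[g,\mu_j]:\ g\in\mathcal G_k,\ \mu_j\in\mathcal L_j,\ j\le n\big\},\\
\Phi_k&=\{\iota\}\cup\{K_\mu\phi:\ \phi\in\Phi_{k+1},\ \mu\in\mathcal L\}\cup\{\mathbb E_\lambda(e\mid y):\ e\in\mathcal E_k,\ \lambda\in\mathcal L\}.
\end{aligned}
$$

The estimator runs forward from $\hat\nu_0=\nu_0$, the point mass at the empty state. At stage $k$, sums are over the clusters $q$ of the indicated arm that reach that stage. Put $w_{\max}=B^{2n}e^{nB}$.

1. **Balance the past.** In each arm, choose rational weights $\hat w_q\in[0,w_{\max}]$ to minimize
$$
\sup_{\phi\in\Phi_k}\Big|\frac1N\sum_q\hat w_q\phi(y_q)-\hat\nu_k\phi\Big| .
$$
2. **Fit the next infection.** For each $j$, use arm $a(j)$ to choose $\hat\mu_j\in\mathcal L_j$ minimizing
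$$
\sup_{g\in\mathcal G_k}\Big|\frac1N\sum_q\hat w_q\,e_j[g,\hat\mu_j](y_q,R_q,J_q)\Big| .
$$
3. **Advance.** Put $\hat\nu_{k+1}=\hat\nu_kK_{\hat\mu}$.

In each minimization, take the first candidate in a fixed enumeration that comes within $1/N$ of the infimum. The estimator is $1-\sum_{k=1}^n\hat\nu_k\iota$, truncated to $[0,1]$.

## 5 Comparison to other approaches

Theorem 1 is an instance of the phenomenon described by Robins and Ritov [9]. The lower bound in Theorem 2 combines local perturbations as in [10] with moment matching [11], which Zeng et al. [12] applied to treatment effects with discrete covariates. Here the perturbations must also define positively contagious processes with feedback.

The rate $N^{-1/d}$ is familiar as the bias of matching on $d$ fully observed covariates with a Lipschitz regression function [13]. The relay estimator attains it for a possibly discontinuous response and a history censored by the outcome. The Poisson identity behind the relay is classical and is also used in exact simulation [14].

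Theorem 3 borrows balancing weights [15], their sequential use [16], minimax estimating equations [17], and the Duhamel identity [18]. Its complexity bound follows the method used for neural networks in [19]. The new step is to show that pairwise transmission keeps all the required test functions in a class of small complexity, including after integration against an unknown hazard.

This is what allows us to dispense with the hazard conditions in [7, 8]. Hazards in $\mathcal M_{\rm pw}$ may oscillate arbitrarily quickly and need not have bounded variation. The proof never requires the fitted hazards to converge to the true ones. The methods of [7, 8] do provide limiting distributions under their conditions, which Theorem 3 does not.

## 6 Discussion

The hazard model of [1] combines several restrictions: transmission is pairwise, competing transmissions are independent, and treatment acts proportionally. Given bounded hazards, the first restriction alone yields the parametric rate. For two or three people, it can be weakened to positive contagion. For four or more, that weakening costs a power of the sample size.

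The results have limitations. They retain the identification assumptions of [1], including cross-world independence, and they do not cover continuous baseline covariates. Assumption 3 permits unmeasured heterogeneity in recipients, but model (1) excludes unmeasured infectiousness shared across recipients. For $n\ge4$, the bounds in Theorem 2 differ by a subpolynomial factor.

Finally, the constants in the upper bounds grow rapidly with $n$ and $B$, and the estimator of Section 4.2 optimizes over infinite families. It establishes the attainable rate, but we have not supplied a practical algorithm or proved semiparametric efficiency.

## Appendix: Proofs

### Proof of Theorem 1 and the lower bounds in Theorems 2 and 3

Label the focal individual $n$. Consider the baseline model in which both arms have

$$
\lambda_j^\circ(s\mid h)=1+\sum_{k\ne j}\mathbf 1\{t_k<s\},\qquad S_j^\circ(s\mid h)=\exp\Big\{-s-\sum_{k\ne j}(s-t_k)_+\Big\}.
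$$

It belongs to $\mathcal M_{\rm pw}$. Both $S_j^\circ$ and $f_j^\circ$ are at least $e^{-n}$, and so is $\partial S_j^\circ/\partial t_k$ when $t_k<s$. We keep arm 1 at baseline throughout, and write $\psi^\circ$ for the baseline value of $\psi$.

*The parametric bound.* Add $\epsilon$ to the external hazard of individual $n$ in arm 0. This stays in $\mathcal M_{\rm pw}$, multiplies $\psi$ by $e^{-\epsilon}$, and multiplies the density (1) by $1+O(\epsilon)$ uniformly. The Kullback–Leibler divergence between the two samples is $O(N\epsilon^2)$. Taking $\epsilon=c/\sqrt N$ makes their total variation distance at most $1/2$. Hence $\mathcal R_N(\mathcal M_+)\ge\mathcal R_N(\mathcal M_{\rm pw})\ge c/\sqrt N$.

*A family of perturbations.* Choose disjoint closed intervals $I_1<\dots<I_d$ of equal positive length in $(0,1/2)$. Divide their product into $m^d$ equal cubes $Q_\alpha$. Fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$, and let $\zeta_\alpha$ be $m^{-1}$ times its rescaling to $Q_\alpha$. For $h=(t_1,\dots,t_d)$, put

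$$
g_\alpha(h)=-\frac{\partial_d\zeta_\alpha(h)}{f_d^\circ(t_d\mid t_1,\dots,t_{d-1},t_n=\infty)} .
$$

The denominator is smooth on the product of the intervals. Thus $\zeta_\alpha$, $\nabla\zeta_\alpha$ and $g_\alpha$ are bounded by $C$, and $|\nabla g_\alpha|\le Cm$. Also, $|g_\alpha|\ge c$ on a set of volume at least $cm^{-d}$.

For $u_\alpha\in[0,\eta]$, $v_\alpha\in\{-1,1\}$ and $0<\delta\le\eta$, change two survival functions in arm 0:

$$
S_d^0=S_d^\circ+\sum_\alpha u_\alpha\zeta_\alpha(t_1,\dots,t_{d-1},s),\qquad
S_n^0=S_n^\circ+\delta\chi(s)\sum_\alpha\frac{v_\alpha g_\alpha(h)}{1+u_\alpha g_\alpha(h)} .
$$

Here $\chi$ is a fixed smooth function with $\chi=0$ on $[0,1/2]$ and $\chi(1)=1$.

Each perturbation vanishes unless all the infection times on which it depends precede $s$. The hazards therefore depend only on the past. They differ between arms only when the individual's own treatment and the treatments of those already infected include all of $x_{(n)}$.

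Take $\eta$ to be a sufficiently small constant. Then $|u_\alpha g_\alpha|\le1/2$. The perturbations and their $s$-derivatives are $O(\eta)$, so the hazards lie in $[1/2,2n]$ and the model belongs to $\mathcal M$. If $\delta=\eta/m$, the derivatives of the perturbations in each $t_k$ are also $O(\eta)$, and vanish unless $t_k<s$. The model then belongs to $\mathcal M_+$.

*The likelihood is affine on each cube.* If $h$ is outside the cubes, the density (1) equals its baseline value. If $h\in Q_\alpha$ and $t_n\le1/2$, only $f_d^0$ changes, and it is affine in $u_\alpha$. If $h\in Q_\alpha$ and $t_n>1/2$, then $f_d^0=f_d^\circ(1+u_\alpha g_\alpha)$, so

$$
f_d^0f_n^0=f_d^\circ\big\{(1+u_\alpha g_\alpha)f_n^\circ+\delta v_\alpha g_\alpha\,\omega(t_n)\big\},
$$

where $\omega=-\chi'$ on $[0,1]$ and $\omega(\infty)=1$.

Thus, on $\{h\in Q_\alpha\}$, the density is an affine function of $(u_\alpha,v_\alpha)$ alone. These two parameters affect the density nowhere else. Since the total mass is one, the probability of $\{h\in Q_\alpha\}$ does not depend on any parameter. It is at most $C_1m^{-d}$ for a constant $C_1\ge1$.

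*Two priors.* Let $p$ be odd, and draw independent $\xi_\alpha\sim\mathrm{Binomial}(p,1/2)$. The two priors set

$$
u_\alpha=\eta\xi_\alpha/p,\qquad v_\alpha=\pm(-1)^{\xi_\alpha}.
$$

Since $\mathbb E[(-1)^{\xi}\xi^r]=0$ for $0\le r<p$, all moments of $(u_\alpha,v_\alpha)$ of total degree at most $p$ agree under the two priors.

Condition on the cube, if any, into which each arm-0 cluster falls. Observations in different cubes are then independent. Those in a cube containing at most $p$ clusters have the same joint law under both priors, because their density is a polynomial of degree at most $p$ in $(u_\alpha,v_\alpha)$. The total variation distance between the two mixtures therefore satisfies

$$
\mathrm{TV}\le m^d\,(C_1N/m^d)^{p+1}. \tag{4}
$$

The target is

$$
\psi=\psi^\circ+\delta\sum_\alpha v_\alpha\int\frac{g_\alpha}{1+u_\alpha g_\alpha}\,dG^1 .
$$

We use the partial fraction identity

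$$
\sum_{l=0}^p(-1)^l\binom pl\frac1{1+lt}=\frac{p!\,t^p}{\prod_{l=1}^p(1+lt)}
$$

with $t=\eta g_\alpha/p$. Because $p+1$ is even and $p!\ge(p/e)^p$, it gives

$$
\mathbb E\Big[\frac{(-1)^{\xi_\alpha}g_\alpha}{1+u_\alpha g_\alpha}\Big]\ge\Big(\frac{\eta}{3e}\Big)^pg_\alpha^{p+1}.
$$

The density of $G^1$ is bounded above and below. Hence the prior means of $\psi$ are $\psi^\circ\pm\Delta$ with $\Delta\ge\delta c^p$, and the prior standard deviations are at most $C\delta m^{-d/2}$. Averaging the two Bayes risks and applying the triangle inequality shows that every estimator has maximal risk at least

$$
\delta c^p(1-\mathrm{TV})-C\delta m^{-d/2}. \tag{5}
$$

For Theorem 1, take $p=1$ and $\delta=\eta$, and let $m\to\infty$.

For Theorem 2, let $p$ be the least odd integer that is at least $\sqrt{\log N}$, and take

$$
m=\big\lceil(2C_1^2N^{1+1/p})^{1/d}\big\rceil,\qquad\delta=\eta/m .
$$

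Then (4) is at most $1/2$, and $m^{-d/2}\le N^{-1/2}=o(c^p)$. Thus (5) is at least $N^{-1/d}e^{-C\sqrt{\log N}}$ for large $N$. The remaining values $N\ge2$ follow from the parametric bound after enlarging $C$. ∎

### Proof of the upper bound in Theorem 2

The pools overflow with probability at most $Ce^{-cN}$. Since the estimator is truncated to $[0,1]$, it suffices to analyze the untruncated average with an unlimited supply of donors.

Fix an index cluster, an arm $a$, and a state $(A,z)$ with exit time $b$. By (3), donor positions form a Poisson process on $[0,1]^A$ with intensity at least $cN$. The processes for different sets $A$ are independent. When $k=0$, positions are the auxiliary labels. Let $D$ be the number of donors. Given their positions, the pairs $(R_l,J_l)$ are independent.

*The relay finishes quickly.* We claim that there is a constant $\kappa<1$ such that, given the positions,

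$$
\mathbb E\big[16^{M_l}g(s_l)\mathbf 1\{s_l<b\}\big]\le C\kappa^l\Big\{g(\bar z)+\int_0^1g\Big\} \tag{6}
$$

for every $g\ge0$ and $0\le l\le D$.

Each donor has $R=\infty$ with probability at least $\epsilon=e^{-nB}$, and the density of $R$ on $[0,1]$ is at most $nB$. The count increases only when the relay moves. The weighted transition kernel on $[\bar z,b)$ is therefore dominated by

$$
(1-\epsilon)\delta_s(dr)+16nB\,\mathbf 1\{r>s\}\,dr .
$$

Its $l$th power, applied to $g$ at $\bar z$, is at most

$$
(1-\epsilon)^lg(\bar z)+\sum_{m=1}^l\binom lm(1-\epsilon)^{l-m}\frac{(16nB)^m}{(m-1)!}\int_0^1g .
$$

Since $(16nB)^m/(m-1)!\le C(\epsilon/2)^m$, this proves (6) with $\kappa=1-\epsilon/2$. The inequality $16^M\le1+16\sum_{l<D}16^{M_l}\mathbf 1\{s_l<b\}$ then gives $\mathbb EW_{ak}^4\le C$.

*Bias of one relay.* Put $\theta=-1$ in arm 0 and $\theta=1$ in arm 1, so that $W_{ak}=(1+\theta)^M$ with $0^0=1$. Write $\lambda=\lambda_i^a$ and $\Lambda=\Lambda_i^a$, and define

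$$
V(s)=\exp\big[\theta\{\Lambda(b\mid z)-\Lambda(s\mid z)\}\big].
$$

The product of the values $V(\bar z)$ over arms and visited stages is the ratio in (2). The sequence $(1+\theta)^{M_l}V(s_l)$ starts at $V(\bar z)$. By (6), its last term differs from $W_{ak}$ by at most $C\kappa^D$ in mean.

Suppose $s_{l-1}=s<b$ and donor $l$ has position $z'$. Put $H(r)=\Pr(R_l>r)$. The conditional mean increment of the sequence is $(1+\theta)^{M_{l-1}}$ times

$$
\theta\int_s^bH(r)V(r)\big\{\lambda(r\mid z')\mathbf 1\{r>\bar z'\}-\lambda(r\mid z)\big\}\,dr. \tag{7}
$$

The first term comes from a possible increase of the count. The second is $\mathbb EV(s_l)-V(s)=\int_s^bHV'$. If $k=0$, then (7) vanishes, and the bias is at most $C\,\mathbb E\kappa^D\le Ce^{-cN}$.

Let $k\ge1$. Extend $\Lambda(r\mid\cdot)$ to $\mathbb R^A$ by taking positive parts, and put

$$
O_\rho(r)=\Lambda(r\mid z-\rho\mathbf 1)-\Lambda(r\mid z+\rho\mathbf 1).
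$$

By Assumption 2, $O_\rho(r)$ is nonnegative and nondecreasing in $\rho$. For $\rho=\|z'-z\|_\infty$, it bounds $|\Lambda(r\mid z')-\Lambda(r\mid z)|$.

Since $s\ge\bar z\ge\bar z'-\rho$, removing the indicator from (7) costs at most $C\rho$. The function $HV$ is bounded and Lipschitz, with constants at most $C$. Integration by parts therefore bounds the absolute value of (7) by

$$
C\Big\{\rho+O_\rho(s)+O_\rho(b)+\int_0^1O_\rho\Big\}.
$$

Let $\rho_l$ be the distance to donor $l$, with $\rho_l=1$ for $l>D$. Summing the increments and applying (6) gives

$$
|\mathbb EW_{ak}-V(\bar z)|\le C\sum_{l\ge1}\kappa^l\,\mathbb E\,\Omega_{\rho_l}(z,b), \tag{8}
$$

where $\Omega_\rho(z,b)=\rho+O_\rho(\bar z)+O_\rho(b)+\int_0^1O_\rho$. The terminal error $C\kappa^D$ is absorbed by the term $l=D+1$.

*Averaging over the index cluster.* The law of $(z,b)$ has bounded density with respect to $dz\otimes(db+\delta_1)$. For any measurable $F:\mathbb R^k\to[0,B]$, translating the cube gives

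$$
\int_{[0,1]^k}\{F(z-\rho\mathbf 1)-F(z+\rho\mathbf 1)\}\,dz\le2kB\rho .
$$

Taking $F=\Lambda(r\mid\cdot)$ shows that $O_\rho(b)$ and $\int O_\rho$ have mean at most $C\rho$. For $O_\rho(\bar z)$, take $F(z)=\Lambda\big((\max z)_+\wedge1\mid z\big)$ and use

$$
O_\rho(\bar z)\le F(z-\rho\mathbf 1)-F(z+\rho\mathbf 1)+2B\rho .
$$

Hence $\Omega_\rho(z,b)$ has mean at most $C\rho$.

A ball of radius $\rho\le1$ centered in the cube meets it in volume at least $\rho^k$. So $\rho_l$ is stochastically dominated by $\min\{1,(\Gamma_l/cN)^{1/k}\}$, where $\Gamma_l\sim\mathrm{Gamma}(l,1)$. This dominating law does not depend on $z$, and $\Omega_\rho$ is nondecreasing in $\rho$. The mean of (8) is therefore at most

$$
C\sum_{l\ge1}\kappa^l(l/N)^{1/k}\le CN^{-1/k}.
$$

Given the index cluster, the $W_{ak}$ are independent and have bounded means. By (2), the estimator has bias at most $CN^{-1/d}$.

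*Variance.* Each summand has bounded second moment, so it suffices to bound the covariance of two summands by $C/N$. The two index clusters are independent, so this covariance is the mean of the conditional covariance given both. Independence of the pools bounds the latter in absolute value by

$$
C\sum_{a,k}\big|\mathrm{Cov}(W_{ak},\tilde W_{ak})\big| .
$$

A term vanishes unless the two index clusters reach the same set $A$ at stage $k$.

In that case, let $\rho$ be the distance between their positions, and put $k'=\max(k,1)$. Restrict each relay to donors at distance less than $\rho/2$. The restricted relays use disjoint parts of a Poisson process, so they are independent. Each has a Poisson number of donors with mean at least $cN\rho^{k'}$. By (6), it differs from the full relay with probability at most $Ce^{-cN\rho^{k'}}$.

The fourth moment bound applies to both full and restricted relays. Hölder's inequality gives

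$$
\big|\mathrm{Cov}(W_{ak},\tilde W_{ak})\big|\le Ce^{-cN\rho^{k'}}.
$$

Integrating against the bounded densities of the two positions gives $C/N$. Combining bias and variance completes the proof. ∎

### Complexity of the test functions

**Lemma 1** (Uniform averages under pairwise transmission). *Let $\mathcal F$ be any of the classes $\Phi_k$ or $\mathcal E_k$. Its members are bounded by $C$. For at most $N$ independent variables $Z_q$ and fixed functions $w_q$ bounded by $w_{\max}$,*

$$
\mathbb E\sup_{f\in\mathcal F}\Big|\sum_q\big\{w_q(Z_q)f(Z_q)-\mathbb E[w_q(Z_q)f(Z_q)]\big\}\Big|\le C\sqrt N .
$$

*Proof.* We construct a hierarchy of classes with small complexity, and then show that $\Phi_k$ and $\mathcal E_k$ lie at a bounded level of it.

On a Euclidean space of dimension at most $n+2$, let $\mathcal T_0$ consist of the constants $0$ and $1$ and the indicators of open and closed half-spaces. Let $\mathcal T_{p+1}$ consist of all jointly measurable probability mixtures of the functions

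$$
f-g,\qquad fg,\qquad 1/\max(f,e^{-B}),\qquad\text{with } f,g\in\mathcal T_p .
$$

These classes increase with $p$, and each is uniformly bounded.

For fixed points $\zeta_1,\dots,\zeta_N$ and independent random signs $\varepsilon_q$, put

$$
\mathfrak R(\mathcal T)=\mathbb E\sup_{f\in\mathcal T}\Big|\sum_q\varepsilon_qf(\zeta_q)\Big| .
$$

We use three standard facts [20, 21].

- A class of indicators with VC dimension $v\ge1$ has $\mathfrak R$ at most a universal constant times $\sqrt{vN}$.
- Applying to each coordinate an $L$-Lipschitz map that vanishes at zero multiplies $\mathfrak R$ by at most $2L$.
- The expected supremum of a centered sum of independent terms is at most twice the corresponding expected Rademacher supremum.

The first fact gives $\mathfrak R(\mathcal T_0)\le C\sqrt N$. Mixtures do not increase $\mathfrak R$, and differences at most double it. Products are handled by the second fact and $4fg=(f+g)^2-(f-g)^2$. The truncated reciprocal is Lipschitz, and subtracting its value at zero costs at most $e^B\sqrt N$. By induction, $\mathfrak R(\mathcal T_p)\le C_p\sqrt N$.

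The second and third facts now give the asserted inequality for every countable subclass of $\mathcal T_p$. The labels $A$ and $J$ take finitely many values and can be treated separately. It remains to show that, for fixed labels, each member of $\Phi_k$ and $\mathcal E_k$ agrees on its domain with a member of $\mathcal T_p$, where $p$ depends only on $n$. Three closure properties give this.

*Substitution.* The composition of a half-space indicator with a $P$-affine map is a sum of at most $3^P$ products, each of at most $2P+1$ half-space indicators. The operations defining the hierarchy commute with composition. Substituting a $P$-affine map therefore raises the level by an amount depending only on $P$.

*Survival functions.* Fix $\mu_j\in\mathcal L_j$ with $j\notin A$, and let $S_j$ be its survival function. Truncate its transmission times at $2$, which changes nothing on $[0,1]$. For each value of these times, the function

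$$
\sigma(z)=\min\Big\{\tau_{0j},\ \min_{l\in A}(z_l+\tau_{lj})\Big\}
$$

is $n^2$-affine. Thus $S_j(s\mid z)=\mathbb E\,\mathbf 1\{\sigma(z)>s\}$ has bounded level. So does its reciprocal, because $S_j\ge e^{-B}$. The map $z\mapsto\bar z$ is also $n^2$-affine. Consequently

$$
\bar S_\mu(s\mid y)=\prod_{j\notin A}\frac{S_j(s\mid z)}{S_j(\bar z\mid z)}
$$

and its reciprocal have bounded level.

*Integration against a hazard.* On $[0,1]$, the variable $\sigma(z)$ has density $\mu_jS_j$. Hence, for $\bar z\le s\le1$,

$$
\int_{\bar z}^sg(z,r)\,\mu_j(r\mid z)\,dr=\mathbb E\left[\mathbf 1\{\bar z<\sigma(z)\le s\}\,\frac{g(z,\sigma(z))}{S_j(\sigma(z)\mid z)}\right].
$$

The right side is obtained from $g$ and $S_j$ by substitutions, products, a reciprocal and one mixture. Integration therefore raises the level by a bounded amount, however irregular $\mu_j$ is. The same argument applies to integrals over $(s,1]$.

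The function $\iota$ has bounded level. The definitions of $U_{\mu,\phi}$, $K_\mu\phi$, $\mathcal G_k$ and $\mathcal E_k$ use a bounded number of the operations just described. So does the conditional mean of a residual, which for $j\notin A$ is

$$
\mathbb E_\lambda\big(e_j[g,\mu_j]\mid y\big)=\int_{\bar z}^1\bar S_\lambda(s\mid y)\,g(y,s)\,\{\lambda_j(s\mid z)-\mu_j(s\mid z)\}\,ds. \tag{9}
$$

Backward induction over the $n$ stages completes the proof. ∎

### Proof of the upper bound in Theorem 3

For fixed $N$, the risk of an estimator with values in $[0,1]$ is continuous in $(p^0,p^1,\psi)$. We may therefore assume that the true model lies in $\mathcal D$. Then $\lambda^0$, $\lambda^1$ and $\lambda^*$ belong to $\mathcal L$. All suprema and selections in the estimator are over countable sets and are measurable.

*An exact error identity.* Fix $\mu\in\mathcal L$ and $\phi\in\Phi_{k+1}$, and write $U=U_{\mu,\phi}$. This function is absolutely continuous in $s$, with

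$$
\partial_sU=\sum_{j\notin A}\mu_j(U-\phi_j),\qquad U(y,\bar z)=K_\mu\phi(y),\qquad U(y,1)=0 .
$$

Integrate the derivative of $\bar S_{\lambda^*}U$ over $[\bar z,1]$ and add $K_{\lambda^*}\phi$. This gives

$$
(K_{\lambda^*}-K_\mu)\phi=\sum_{j\notin A}\int_{\bar z}^1\bar S_{\lambda^*}(\phi_j-U)(\lambda_j^*-\mu_j)\,ds .
$$

Put $g_j=(\phi_j-U)\bar S_{\lambda^*}/\bar S_{\lambda^{a(j)}}$, which belongs to $\mathcal G_k$. Since $\lambda_j^*=\lambda_j^{a(j)}$, equation (9) yields

$$
(K_{\lambda^*}-K_\mu)\phi(y)=\sum_{j=1}^n\mathbb E_{\lambda^{a(j)}}\big(e_j[g_j,\mu_j]\mid y\big). \tag{10}
$$

*Balance and sampling errors.* Define

$$
\begin{aligned}
\epsilon_k&=\sup_{\phi\in\Phi_k}|\hat\nu_k\phi-\nu_k\phi|,\\
\beta_k&=\max_a\sup_{\phi\in\Phi_k}\Big|\frac1N\sum_q\hat w_q\phi(y_q)-\nu_k\phi\Big|,\\
\gamma_k&=\max_a\sup_{e\in\mathcal E_k}\Big|\frac1N\sum_q\hat w_q\big\{e(y_q,R_q,J_q)-\mathbb E_{\lambda^a}(e\mid y_q)\big\}\Big|,
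\end{aligned}
$$

where the sums are over arm $a$.

By (3), the density $w^a$ of $\nu_k$ with respect to the stage-$k$ law in arm $a$ is at most $w_{\max}$. The weights $w^a(y_q)$ are therefore limits of candidates in Step 1. Give weight zero to clusters that do not reach stage $k$. The resulting weighted averages are unbiased for $\nu_k\phi$, and by Lemma 1 their expected maximal error is at most $C/\sqrt N$. The choice of $\hat w$ and the triangle inequality give

$$
\mathbb E\beta_k\le2\,\mathbb E\epsilon_k+C/\sqrt N .
$$

By induction, $\hat\nu_k$ and the stage-$k$ weights depend only on the first $k$ infections in each cluster, or on its whole record if it has fewer. Given this information, the weights are fixed and the pairs $(R_q,J_q)$ are independent with their true conditional laws. Applying Lemma 1 conditionally gives $\mathbb E\gamma_k\le C/\sqrt N$.

*Propagation of error.* At the candidate $\mu_j=\lambda_j^*$, every residual in Step 2 has conditional mean zero by (9). The criterion at this candidate is at most $\gamma_k$, so at $\hat\mu_j$ it is at most $\gamma_k+1/N$.

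Replacing the residuals by their conditional means costs a further $\gamma_k$. These means belong to $\Phi_k$, so replacing their weighted average by an integral against $\nu_k$ costs $\beta_k$. Therefore

$$
\sup_{g\in\mathcal G_k}\Big|\int\mathbb E_{\lambda^{a(j)}}\big(e_j[g,\hat\mu_j]\mid y\big)\,d\nu_k(y)\Big|\le2\gamma_k+\beta_k+\frac1N. \tag{11}
$$

For $\phi\in\Phi_{k+1}$, write

$$
\hat\nu_{k+1}\phi-\nu_{k+1}\phi=(\hat\nu_k-\nu_k)K_{\hat\mu}\phi+\nu_k(K_{\hat\mu}-K_{\lambda^*})\phi .
$$

The first term is at most $\epsilon_k$ in absolute value, because $K_{\hat\mu}\phi\in\Phi_k$. The second is bounded by (10) and (11). Hence

$$
\mathbb E\epsilon_{k+1}\le(2n+1)\,\mathbb E\epsilon_k+C/\sqrt N .
$$

Since $\epsilon_0=0$ and $\iota\in\Phi_k$ for every $k$,

$$
\mathbb E|\hat\psi-\psi|\le\sum_{k=1}^n\mathbb E\epsilon_k\le C/\sqrt N .\qquad∎
$$

### Proof of Corollary 1

The preceding proof uses the map $j\mapsto a(j)$ only through the identity $\lambda_j^*=\lambda_j^{a(j)}$. It therefore applies to any such map, with at most $n$ arms and with $\mathcal D$ chosen dense for their densities and $\psi$. This proves (a).

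Assumption 3 is used only in Lemma 1, to represent $S_j(s\mid z)$ as $\Pr\{\sigma(z)>s\}$ with $\sigma$ a random $n^2$-affine function. The condition in (b) supplies the same representation with $P$ in place of $n^2$. ∎
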